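# The shifted index number in β-ensembles with convex analytic potential: the Coulomb fluid is exact up to a bounded shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider β-ensembles of size $N$, for any $\beta>0$, with a fixed confining real-analytic potential satisfying $V''>0$ and with barriers in a fixed compact interval. We show that the Coulomb fluid rate function $\Psi(c,x)$ determines: (i) the whole law of the number of eigenvalues to the left of $x$, which can be coupled, to within a constant, with a function of one standard Gaussian variable given by $\Psi$; (ii) the logarithmic gradient of the joint density of any fixed number of ordered eigenvalues, exactly, after a bounded shift of their labels, provided that the labels are more than a constant away from each other and from $0$ and $N$. The constants do not depend on $N$, on the labels or on the positions of the barriers. Consequences include the optimal Berry–Esseen rate for the index, its moderate deviations on all intermediate scales, and bounds of the same kind for the Airy$_\beta$ process.

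## 1. Introduction

The Coulomb fluid method replaces $N$ eigenvalues by a continuous charge density and estimates the probability of a constraint by the energy it costs. It is designed for events whose log-probability is of order $N^2$. It is often used far outside this range, and it keeps giving correct answers.

The shifted index number, which counts the eigenvalues to the left of a point $x$, is a striking example. Extending [3], Pérez Castillo [1, 2] computed its rate function $\Psi(c,x)$ for the Gaussian ensemble. He found that formal expansions of $\Psi$ reproduce both the Gaussian fluctuations of bulk eigenvalues [4, 5] and the large deviations of extreme ones [6, 7]. He concluded that this one function accounts for the order statistics. The large deviation principle [8] cannot justify that conclusion, since its error $o(N^2)$ hides every smaller scale.

Rigorous work has treated the scales separately. The central limit theorem holds for every $\beta$ [9], and moderate deviations just beyond it are known for $\beta=2$ [10]. For the circular ensemble there are Berry–Esseen bounds [11] and Fisher–Hartwig asymptotics [12]. Deviations of order $N$ can be expanded to all orders as long as no band or gap of the fluid degenerates [13]. There are also large deviation principles for the limiting processes [14, 15], and sharp tail estimates for fixed labels at the edge [16, 17].

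In this work we prove one non-asymptotic inequality that holds from the Gaussian window to deviations of order $N$, and from the bulk to the edge. For convex analytic potentials, the error of the Coulomb fluid amounts to miscounting a bounded number of eigenvalues. The statement is modelled on Tusnády's lemma [18] and the Zubkov–Serov inequality [19] for the binomial law. We are not aware of an earlier result of this kind even for the Gaussian unitary ensemble. We also treat several eigenvalues at once. General potentials and pairs of eigenvalues were both left open in [1].

Our starting point is the loop equation [20]. As in [9], we control a quadratic expression in the resolvent and then take a square root. The obstacle is that a barrier exerts an unknown force, which enters every loop equation. We use two observations. First, in the equation for the variance the barrier contributes with a favourable sign, by Prékopa's theorem. (Log-concavity has been used for other questions on β-ensembles in [23, 24, 25].) Second, the gas should be compared with the fluid that exerts the *same force* on the barrier. The unknown term then cancels, and the two indices turn out to differ by a bounded amount.

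The paper is organised as follows. Section 2 contains the definitions and the two theorems. Section 3 compares the forces in the gas and in the fluid. Section 4 integrates this comparison to obtain the distribution function. Section 5 treats the edge, Section 6 treats typical and moderate fluctuations, and Section 7 concludes. Estimates on the rate function are derived in the Appendix.

## 2. Model definitions and results

Fix $\beta>0$ and an open interval $J\subseteq\mathbb R$. Throughout, $V$ does not depend on $N$ and satisfies

**(H)** $V$ is real analytic on $J$, $V''>0$, and $V\to+\infty$ at both ends of $J$.

The eigenvalues $\lambda_1<\dots<\lambda_N$ in $J$ have joint density $Z^{-1}e^{-H}$, where

$$H(\boldsymbol\lambda)=\beta N\sum_iV(\lambda_i)-\beta\sum_{i<j}\log(\lambda_j-\lambda_i).$$

The Gaussian ensemble of [1] has $V(t)=t^2/2$. Other examples are the polynomials with $V''>0$, and the Wishart and Jacobi potentials $t-a\log t$ and $-a\log t-b\log(1-t)$ with $a,b>0$.

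The shifted index number is $\mathcal N_x=\#\{i:\lambda_i\le x\}$, so that ${\rm Prob}[\mathcal N_x<k]={\rm Prob}[\lambda_k>x]$. For labels $\mathbf k=(k_1<\dots<k_r)$, we write $f_{\mathbf k}$ for the joint density of $(\lambda_{k_1},\dots,\lambda_{k_r})$.

The energy of a probability measure on $J$ is

$$E[\mu]=\int V\,d\mu-\frac12\iint\log|s-t|\,d\mu(s)\,d\mu(t).$$

Its minimiser $\mu_\star$ is supported on an interval $[a_-,a_+]$. Its density $\rho_\star(t)$ is $\sqrt{(t-a_-)(a_+-t)}$ times a positive analytic function; this is the case $r=0$ of Lemma 3 below. Let $c_\star(x)$ be the distribution function of $\mu_\star$, and let $x_\star(c)$ be its inverse on $(0,1)$. For $x_1<\dots<x_r$ in $J$ and $0\le c_1\le\dots\le c_r\le1$, the rate function is

$$\Psi(\mathbf c,\mathbf x)=\min\{E[\mu]:\ \mu((-\infty,x_j])=c_j\text{ for all }j\}-E[\mu_\star].\tag{1}$$

For $r=1$ and $V=t^2/2$, this is the function evaluated with elliptic integrals in [1].

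Let $\Phi$ be the standard Gaussian distribution function and $\overline\Phi=1-\Phi$. For real $0<n<N$ put

$$\zeta(n,x)={\rm sgn}\big(n-Nc_\star(x)\big)\sqrt{2\beta N^2\,\Psi(n/N,x)}.$$

Set $\zeta=-\infty$ for $n\le0$ and $\zeta=+\infty$ for $n\ge N$. Since $\Psi$ is convex in $c$, the function $\zeta$ is nondecreasing in $n$.

**Theorem 1.** *Assume (H), and let $K\subset J$ be a compact interval. There is $C=C(\beta,V,K)$ such that, for all $N\ge1$, $x\in K$ and $n\in\mathbb R$,*

$$\Phi\big(\zeta(n-C,x)\big)\le{\rm Prob}[\mathcal N_x\le n]\le\Phi\big(\zeta(n+C,x)\big).\tag{2}$$

*Consequently $\mathcal N_x$ can be coupled with a standard Gaussian variable $G$ so that, almost surely,*

$$|\mathcal N_x-n_x(G)|\le C,\qquad n_x(g)=\inf\{n:\zeta(n,x)\ge g\}.$$

The interval $K$ may contain the whole support of $\mu_\star$. A bounded shift is the best possible order, because $\mathcal N_x$ is an integer. When $n$ is within $C$ of $0$ or $N$, one of the two inequalities in (2) is empty.

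**Theorem 2.** *Assume (H), let $K\subset J$ be a compact interval, and let $r\ge1$. There is $C=C(\beta,V,K,r)$ with the following property. Let $0=k_0<k_1<\dots<k_r<k_{r+1}=N$ satisfy $k_{j+1}-k_j>C$ for all $j$, and let $x_1<\dots<x_r$ lie in $K$. Then there is $\mathbf c$ with $\max_j|Nc_j-k_j|\le C/2$ such that*

$$-\nabla\log f_{\mathbf k}(\mathbf x)=\beta N^2\,\nabla_{\mathbf x}\Psi(\mathbf c,\mathbf x).\tag{3}$$

*Moreover, with $\mathbf e_j$ the $j$-th unit vector,*

$$\partial_{x_j}\Psi\Big(\frac{\mathbf k+C\mathbf e_j}N,\mathbf x\Big)\le-\frac{\partial_{x_j}\log f_{\mathbf k}(\mathbf x)}{\beta N^2}\le\partial_{x_j}\Psi\Big(\frac{\mathbf k-C\mathbf e_j}N,\mathbf x\Big).\tag{4}$$

Thus, given the other $r-1$ eigenvalues, the law of $\lambda_{k_j}$ on $K$ lies between two fluid laws in the likelihood ratio order. These have densities proportional to $e^{-\beta N^2\Psi}$, with $k_j$ replaced by $k_j\pm C$.

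We use two classical facts about convexity. Marginals of a log-concave density are log-concave (Prékopa [21]). If a density on a convex set is proportional to $e^{-H}$ with ${\rm Hess}\,H\ge h>0$, then ${\rm Var}\,F\le h^{-1}\mathbb E|\nabla F|^2$ (Brascamp–Lieb [22]). For complex $F$, the variance means $\mathbb E|F-\mathbb EF|^2$. Constants, including those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $\beta,V,K,r$.

## 3. Coulomb fluid approach at finite $N$

This section proves Theorem 2. We may take $N$ large, since the theorem is empty for $N\le C$.

### 3.1. Confinement

By convexity, $\widetilde V(t)=V(t)-\log(1+|t|)$ tends to $+\infty$ at both ends of $J$, at least linearly at an infinite end.

Forget the ordering and condition on all particles but one. Suppose that the remaining particle ranges over an interval containing a fixed compact interval $I_0$. We have $|t-\lambda|\le(1+|t|)(1+|\lambda|)$, while the average of $\log|t-\lambda|$ over $t\in I_0$ is at least $\log(1+|\lambda|)-C$. Jensen's inequality, applied to the normalising integral, therefore bounds the conditional density by

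$$e^{-\beta N(\widetilde V(t)-C)},\qquad C=C(\beta,V,I_0).\tag{5}$$

We use this twice. First, $f_{\mathbf k}(\mathbf x)\le N^r\prod_je^{-\beta N(\widetilde V(x_j)-C)}$, and $f_{\mathbf k}$ vanishes when two coordinates meet. We may therefore enlarge $K$ so that $f_{\mathbf k}$ attains its maximum in the open convex set

$$\mathcal X=\{x_1<\dots<x_r\}\cap({\rm int}\,K)^r.$$

We also arrange that ${\rm int}\,K$ contains $[a_-,a_+]$ and the original $K$. It suffices to work with $\mathbf x\in\mathcal X$.

Second, condition on $\lambda_{k_j}=x_j$ for all $j$. The particles to the right of $x_r$ satisfy (5) with an interval $I_0$ to the right of $K$, and likewise on the left. Hence there is a compact interval $K_1$, with $K\subset K_1\subset J$, that contains all particles with conditional probability at least $1-e^{-N}$.

The same argument confines the fluid. By standard potential theory [26], (1) has a unique minimiser $\mu$. If $c_r<1$, the function $V(t)-\int\log|t-s|\,d\mu(s)$ equals a constant $\mu$-almost everywhere to the right of $x_r$. It is at least that constant Lebesgue-almost everywhere there. Averaging over $I_0$ gives $\widetilde V\le C$ on this part of the support, and the left side is similar. We enlarge $K_1$ to contain the supports of all these minimisers.

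### 3.2. Two facts about resolvents

Choose $b_-<b_+$ in $J$, on either side of $K_1$, with $\pm V'(b_\pm)>1/{\rm dist}(b_\pm,K_1)$. This is possible because $|V'|$ diverges at a finite end of $J$ and stays away from zero near an infinite end. Let

$$D_s=\{z:\ b_--s<{\rm Re}\,z<b_++s,\ |{\rm Im}\,z|<s\}.$$

Fix $\tau\in(0,1)$ and $\kappa>0$ such that $V$ is analytic near $\overline{D_{4\tau}}$ with ${\rm Re}\,V''\ge\kappa$ there. Put $\Omega=\overline{D_{4\tau}}\setminus D_\tau$. For a probability measure $\mu$ on $K_1$, define

$$S_\mu(z)=\int\frac{d\mu(t)}{z-t},\qquad Y_\mu=V'-S_\mu,\qquad Q_\mu(z)=\int\frac{V'(z)-V'(t)}{z-t}\,d\mu(t).$$

The function $Q_\mu$ is analytic near $\overline{D_{4\tau}}$ and real on the real axis. For $z\in\overline{D_{4\tau}}$ with $\eta={\rm Im}\,z>0$,

$$\frac{{\rm Im}\,Y_\mu(z)}\eta\ge\kappa+\int\frac{d\mu(t)}{|z-t|^2}\gtrsim|Y_\mu'(z)|.\tag{6}$$

At the real points of $\Omega$, the function $Y_\mu$ is bounded away from zero, positive on the right and negative on the left. With (6), this gives $|Y_\mu|\asymp1$ on $\Omega$. Fix $z_0\in K_1$. The ratio $Y_\mu(z)/(z-z_0)$ is never negative on $\Omega$, so its principal logarithm is analytic and bounded there. In particular, $Y_\mu$ has winding number one around $\Omega$.

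**Lemma 1.** *Let $\mu,\tilde\mu$ be probability measures on $K_1$, and let $R$ be analytic near $\overline{D_{4\tau}}$. Suppose that $|Y_{\tilde\mu}^2-Y_\mu^2-R|\le\epsilon$ on $\Omega$. Then $|R|+|R'|\lesssim\epsilon$ on $\overline{D_\tau}$, and $|S_{\tilde\mu}-S_\mu|\lesssim\epsilon/(1+|z|^2)$ outside $D_\tau$.*

*Proof.* We use a Wiener–Hopf factorisation. Put $\delta=S_\mu-S_{\tilde\mu}$ and $M=Y_\mu+Y_{\tilde\mu}=2Y_{(\mu+\tilde\mu)/2}$, so that $|M\delta-R|\le\epsilon$ on $\Omega$.

Cauchy's formula on $\Omega$ gives $\log(M/(z-z_0))=g_++g_-$. Here $g_+$ is analytic in $D_{4\tau}$ and $O(1)$ on $\overline{D_{3\tau}}$, while $g_-$ is analytic outside $\overline{D_\tau}$ and vanishes at infinity. On $\partial D_{3\tau}$,

$$e^{-g_+}R=(z-z_0)e^{g_-}\delta+O(\epsilon).$$

The first term on the right is analytic outside $\overline{D_\tau}$. It is $O(1/z)$ at infinity, since $\delta=O(1/z^2)$. Its Cauchy integral over $\partial D_{3\tau}$ therefore vanishes at interior points.

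Hence $|R|\lesssim\epsilon$ on $\overline{D_{2\tau}}$, which also bounds $R'$ on $\overline{D_\tau}$. Then $|\delta|\lesssim\epsilon$ on $\partial D_\tau$, and we apply the maximum principle to $(z-z_0)^2\delta$. ∎

**Lemma 2.** *Let $\mu$ be a probability measure on $K_1$, let $x\in\mathbb R$, and write $s(\eta)=S_\mu(x+i\eta)$. Then*

$$\frac1\pi\int_0^\infty{\rm Re}\,s(\eta)\,d\eta=\mu((-\infty,x))+\tfrac12\mu(\{x\})-\tfrac12.\tag{7}$$

*For $0\le\eta_1<\eta_2$ and $q=(\eta_2-\eta_1)/(\eta_2+\eta_1)$, reading terms at $\eta_1=0$ as zero,*

$$\Big|\int_{\eta_1}^{\eta_2}{\rm Re}\,s\,d\eta-q\sum_{i=1,2}\eta_i\,{\rm Re}\,s(\eta_i)\Big|\le\pi\Big[\eta\,|{\rm Im}\,s(\eta)|\Big]_{\eta_1}^{\eta_2}.\tag{8}$$

*Proof.* It suffices to consider a point mass at $t$. Identity (7) is then immediate, as is (8) for $t=x$.

For $t\ne x$, let $\vartheta_i=\arctan(\eta_i/|x-t|)$ and $d=\vartheta_2-\vartheta_1$, so that $\sin d=q\sin(\vartheta_1+\vartheta_2)$. The left side of (8) equals

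$$d-\sin d\cos d\le\pi\sin^2d\le\pi\sin d\,\sin(\vartheta_1+\vartheta_2)=\pi(\sin^2\vartheta_2-\sin^2\vartheta_1).$$

The last expression is the right side of (8). ∎

### 3.3. The constrained fluid

We call $\boldsymbol\alpha(\mathbf c,\mathbf x)=\nabla_{\mathbf x}\Psi$ the force on the barriers. For one barrier and $V=t^2/2$, equation (9) below is the quadratic equation of [1], with the same parameter $\alpha$.

**Lemma 3.** *The function $\Psi$ is convex in $\mathbf c$, and convex and continuously differentiable in $\mathbf x$. If $\mu$ is the minimiser in (1) and $y=Y_\mu$, then*

$$y^2=V'^2-2Q_\mu-\sum_j\frac{2\alpha_j}{z-x_j}=e^{g(z)}\,\frac{\prod_{i=1}^{r+2}(z-p_i)}{\prod_{j=1}^r(z-x_j)}.\tag{9}$$

*The roots $p_i\in D_\tau$ are real. The function $g$ is analytic, is real on the real axis, and satisfies $|g|+|g'|\lesssim1$ on $\overline{D_\tau}$. The density of $\mu$ is $\pi^{-1}\sqrt{(-y^2)_+}$.*

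*Proof.* The energy is convex under linear interpolation of measures, which gives convexity in $\mathbf c$. It is also convex under linear interpolation of quantile functions, which gives convexity in $\mathbf x$.

Let $\boldsymbol\alpha$ be a subgradient in $\mathbf x$, and let $v\in C_c^\infty(J)$. Write $v[t,t']=(v(t)-v(t'))/(t-t')$. For small $s$ of either sign, the image of $\mu$ under ${\rm id}+sv$ satisfies the constraints at the points $x_j+sv(x_j)$. Comparing first-order terms gives

$$\sum_j\alpha_jv(x_j)=\int V'v\,d\mu-\frac12\iint v[t,t']\,d\mu(t)\,d\mu(t').$$

The subgradient is thus unique, so $\Psi$ is $C^1$ in $\mathbf x$. Taking $v(t)=1/(z-t)$ near $K_1$ gives the first equality in (9).

It follows that $y^2\prod_j(z-x_j)$ is analytic in $D_{4\tau}$. Its winding number around $\Omega$ is $r+2$, and its zeros are real by (6). Dividing them out leaves a zero-free function of modulus $\asymp1$ on $\partial D_{3\tau}$, and hence inside. This function is positive on the real axis, and we call its logarithm $g$. Stieltjes inversion gives the density. ∎

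**Lemma 4.** *If $h=\tilde c_j-c_j\ge0$ and $\tilde c_l-c_l\le h$ for all $l$, then $\alpha_j(\tilde{\mathbf c},\mathbf x)\le\alpha_j(\mathbf c,\mathbf x)$.*

*Proof.* Let $\mathbf x'=\mathbf x+\epsilon\mathbf e_j$ with $\epsilon>0$ small. Let $F$ and $\tilde F$ be the distribution functions of the minimisers for $(\mathbf c,\mathbf x')$ and $(\tilde{\mathbf c},\mathbf x)$. Put $\phi=F-\tilde F+h$, with positive and negative parts $\phi_\pm$. The distribution functions

$$F_1=\max(F,\tilde F-h)=F+\phi_-,\qquad F_2=\min(F+h,\tilde F)=\tilde F-\phi_-$$

satisfy the constraints $(\mathbf c,\mathbf x)$ and $(\tilde{\mathbf c},\mathbf x')$ respectively. Expanding the energies and integrating by parts,

$$E[dF_1]+E[dF_2]-E[dF]-E[d\tilde F]=-\iint\log|s-t|\,d\phi_-(s)\,d\phi_+(t)=-\iint\frac{\phi_-(s)\phi_+(t)}{(s-t)^2}\,ds\,dt\le0.$$

To justify the integration by parts, first replace $\phi_-$ by $(\phi+\epsilon')_-$, whose support is disjoint from that of $\phi_+$, and then let $\epsilon'\downarrow0$.

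Hence $\Psi(\tilde{\mathbf c},\mathbf x')-\Psi(\tilde{\mathbf c},\mathbf x)\le\Psi(\mathbf c,\mathbf x')-\Psi(\mathbf c,\mathbf x)$. Divide by $\epsilon$ and let $\epsilon\downarrow0$. ∎

### 3.4. The constrained gas

Write $f=f_{\mathbf k}$. Let $\mathbb E$ denote expectation given $\lambda_{k_j}=x_j$ for all $j$. Let $\langle\cdot\rangle$ denote expectation given, in addition, that all particles lie in $K_1$. Put

$$\mu_N=\frac1N\sum_i\delta_{\lambda_i},\qquad\bar\mu=\langle\mu_N\rangle,\qquad m=Y_{\bar\mu},\qquad\hat{\boldsymbol\alpha}=-\frac{\nabla\log f(\mathbf x)}{\beta N^2},\qquad\gamma=\frac2\beta-1.$$

**Lemma 5.** *The density $f$ is smooth on $\mathcal X$, and*

$$m^2+\frac\gamma N(m'-V'')=V'^2-2Q_{\bar\mu}-\sum_l\frac{2\hat\alpha_l}{z-x_l}+O(\theta^2).\tag{10}$$

*Here either $z\in\Omega$ and $\theta=1/N$, or $z=x_j+i\eta$ with $0<\eta\le\tau$ and $\theta=1/(N\eta)$.*

*Proof.* Let $v\in C_c^\infty(J)$ be real, and move every particle by $T={\rm id}+sv$. For small $s$ this preserves the ordering, and a change of variables gives

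$$f(T\mathbf x)\prod_jT'(x_j)=f(\mathbf x)\,\mathbb E\Big[e^{H(\boldsymbol\lambda)-H(T\boldsymbol\lambda)}\prod_iT'(\lambda_i)\Big].\tag{11}$$

Taking $v$ to be a linear combination of bumps around the $x_j$ shows that $f$ is smooth. At fixed $N$, the logarithm of the random variable in (11) is $sA_v-s^2B_v/2$ up to terms of order $s^3$, uniformly in $\boldsymbol\lambda$, where

$$A_v=\beta\sum_{i<l}v[\lambda_i,\lambda_l]-\beta N\sum_iV'(\lambda_i)v(\lambda_i)+\sum_iv'(\lambda_i),$$

$$B_v=\beta\sum_{i<l}|v[\lambda_i,\lambda_l]|^2+\beta N\sum_iV''(\lambda_i)|v(\lambda_i)|^2+\sum_i|v'(\lambda_i)|^2.$$

The function $H$ is convex on ordered configurations, so $f$ is log-concave by Prékopa's theorem. The logarithm of the left side of (11) is therefore concave in $s$. Its first two derivatives at $s=0$ give

$$\mathbb EA_v=\sum_j\big(v'(x_j)-\beta N^2\hat\alpha_jv(x_j)\big),\qquad\mathbb E|A_v-\mathbb EA_v|^2\le\mathbb EB_v.\tag{12}$$

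Both statements extend to complex $v$ by treating real and imaginary parts. The force does not appear in the inequality.

Take $v(t)=\chi(t)/(z-t)$, with $\chi\in C_c^\infty((b_-,b_+))$ equal to one near $K_1$. Write $Y=Y_{\mu_N}(z)$ and $Q=Q_{\mu_N}(z)$. When all particles lie in $K_1$,

$$\frac{2A_v}{\beta N^2}=Y^2+\frac\gamma N(Y'-V'')-V'^2+2Q.\tag{13}$$

We always have $|A_v|\lesssim N^4\theta^2$, and the excluded event has probability at most $e^{-N}$. Replacing $\mathbb E$ by $\langle\cdot\rangle$ in the identity in (12) thus yields (10) with $\langle Y^2\rangle$ in place of $m^2$.

It remains to show that ${\rm Var}\,Y\lesssim\theta^2$, where variances now refer to $\langle\cdot\rangle$. Since ${\rm Hess}\,H\ge\beta N\kappa$, the Brascamp–Lieb inequality proves this for $z\in\Omega$. It also gives ${\rm Var}\,Q\lesssim N^{-2}$ for every $z$ considered.

Now let $z=x_j+i\eta$. We always have $\eta^{-4}\le B_v\lesssim N^2\eta^{-4}$, the lower bound coming from the particle at $x_j$. The excluded event is again negligible, and (12) gives ${\rm Var}\,A_v\lesssim\langle B_v\rangle$. By (6), $B_v\lesssim N^2({\rm Im}\,Y/\eta)^2$ when all particles lie in $K_1$. Using (6) for the remaining terms of (13), we obtain

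$${\rm Var}(Y^2)\lesssim\theta^2\big\langle({\rm Im}\,Y)^2\big\rangle.$$

Let $\tilde Y$ be an independent copy of $Y$. Since $|Y+\tilde Y|\ge{\rm Im}\,\tilde Y$,

$$2\,{\rm Var}(Y^2)=\big\langle|Y^2-\tilde Y^2|^2\big\rangle\ge\big\langle({\rm Im}\,\tilde Y)^2|Y-\tilde Y|^2\big\rangle\ge\big\langle({\rm Im}\,Y)^2\big\rangle\,{\rm Var}\,Y.$$

The last two displays give ${\rm Var}\,Y\lesssim\theta^2$. ∎

### 3.5. Equal forces imply nearly equal indices

**Proposition 6.** *There is a constant $C_\ast$ such that, whenever $\hat{\boldsymbol\alpha}(\mathbf x)=\boldsymbol\alpha(\mathbf c,\mathbf x)$, we have $|Nc_j-k_j|\le C_\ast$ for every $j$.*

*Proof.* Let $\mu$ and $y$ be as in Lemma 3. Put $\delta=m-y=S_\mu-S_{\bar\mu}$ and $M=m+y$. When we subtract (9) from (10), the poles cancel:

$$M\delta=R-\frac\gamma Nm'+O(\theta^2),\qquad R=2(Q_\mu-Q_{\bar\mu})+\frac\gamma NV''.\tag{14}$$

Lemma 1 applies with $\epsilon\lesssim1/N$. Fix $x=x_j$ and evaluate all functions at $x+i\eta$. By (7),

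$$\pi\big(Nc_j-k_j+\tfrac12\big)=N\int_0^\infty{\rm Re}\,\delta\,d\eta.\tag{15}$$

The range $\eta\ge\tau$ contributes $O(1)$ by Lemma 1. We treat the rest in three steps.

*Step 1: a pointwise bound.* We have $|R|\lesssim1/N=\theta\eta$. By (6) and (14),

$$|M||\delta|\le C_1\theta\,({\rm Im}\,M+\theta).$$

So $|\delta|\le2C_1\theta$ wherever $|M|\ge\theta$.

Put $\nu(\eta)=N\eta|y|=|y|/\theta$. By (9), $\nu(\eta)\to0$ as $\eta\to0$, while $\nu(\tau)\gtrsim N$. Let $\eta_0$ be the largest $\eta\le\tau$ at which $\nu=4C_1+2$.

On $[\eta_0,\tau]$, the inequality $|M|\ge\theta$ implies the stronger one $|M|=|2y+\delta|\ge|y|\ge2\theta$. It holds at $\eta=\tau$ by (6), and hence throughout by continuity. Thus

$$|\delta|\lesssim\theta,\qquad|m|\asymp|M|\asymp|y|\qquad\text{on }[\eta_0,\tau].\tag{16}$$

*Step 2: two integral bounds.* By (16), $1/M$ differs from both $1/(2m)$ and $1/(2y)$ by $O(\theta/|y|^2)$. By (6), $|R|+|m'|/N\lesssim\theta|y|$. Also $R=R(x)+O(\eta/N)$ and $|y|\ge\kappa\eta$. Equation (14) therefore gives, on $[\eta_0,\tau]$,

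$$N\delta=\frac{NR(x)}{2y}-\frac\gamma2\,\frac{m'}m+O\Big(1+\frac1{\eta\,\nu(\eta)}\Big).$$

The number $NR(x)$ is real and bounded. The real parts of the two leading terms have bounded integrals over any subinterval, for the following reasons.

- We have ${\rm Re}(m'/m)=\partial_\eta\arg m$, and $0<\arg m<\pi$.
- We have ${\rm Re}(1/y)=\partial_\eta\Theta$, where $\Theta(z)={\rm Im}\int_{x+i\tau}^zdw/y(w)$. The function $\Theta$ is $O(1)$ on the upper half of $\partial D_\tau$. It is monotone along horizontal lines, because ${\rm Im}(1/y)<0$. So it is $O(1)$ in the upper half of $D_\tau$.

Hence, for $[\eta_1,\eta_2]\subset[\eta_0,\tau]$,

$$N\Big|\int_{\eta_1}^{\eta_2}{\rm Re}\,\delta\,d\eta\Big|\lesssim1+\int_{\eta_1}^{\eta_2}\frac{d\eta}{\eta\,\nu(\eta)}.\tag{17}$$

For a second bound, apply (8) to both $\mu$ and $\bar\mu$, and use (16) at the endpoints. Since $\eta\,{\rm Im}\,V'(x+i\eta)$ is increasing,

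$$N\Big|\int_{\eta_1}^{\eta_2}{\rm Re}\,\delta\,d\eta\Big|\lesssim1+\Big[N\eta\,{\rm Im}\,y\Big]_{\eta_1}^{\eta_2}.\tag{18}$$

This argument also applies to $[\eta_1,\eta_2]=[0,\eta_0]$. That range therefore contributes $O(1+\nu(\eta_0))=O(1)$ to (15).

*Step 3: summing over scales.* Cut $[\eta_0,\tau]$ at the numbers $|x-p_i|$ and $|x-x_l|$. This produces at most $2r+3$ pieces. On each piece $[\eta_-,\eta_+]$, the product formula (9) gives

$$N\eta\,y=\Gamma\,\eta^{\ell/2}\exp\Big(O\Big(\frac{\eta_-}\eta+\frac\eta{\eta_+}\Big)\Big),$$

with $\Gamma\in\mathbb C$ and $\ell\in\mathbb Z$ independent of $\eta$. If $\ell\ne0$, the integral on the right of (17) is $O(1)$, because $\nu\ge1$ on the piece.

The case $\ell=0$ can occur when eigenvalues are squeezed between nearby barriers. Then $\nu\asymp|\Gamma|\gtrsim1$. Put $L=2+|\Gamma|$. On the parts of the piece where $\eta\le L\eta_-$ or $\eta\ge\eta_+/L$, (17) gives $O(1+\log L/|\Gamma|)=O(1)$. On the remaining interval, $N\eta y=\Gamma+O(1)$, and (18) gives $O(1)$.

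The right side of (15) is therefore bounded. ∎

### 3.6. Proof of Theorem 2

Take $C=2C_\ast$. By the assumption on $\mathbf k$, the compact box $\mathcal B=\{\mathbf c:\max_j|Nc_j-k_j|\le C_\ast\}$ lies in the open simplex $\mathcal C=\{0<c_1<\dots<c_r<1\}$.

Consider the map $(\mathbf c,\mathbf x)\mapsto(\boldsymbol\alpha(\mathbf c,\mathbf x),\mathbf x)$ on $\mathcal C\times\mathcal X$. It is continuous: $\Psi$ is continuous in $\mathbf c$ by convexity, and pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of their gradients. It is injective, by (9) and Lemma 1 with $\epsilon=0$. By invariance of domain, its image is open.

Let $\mathcal X_0$ be the set of $\mathbf x\in\mathcal X$ for which $\hat{\boldsymbol\alpha}(\mathbf x)=\boldsymbol\alpha(\mathbf c,\mathbf x)$ with some $\mathbf c\in\overline{\mathcal C}$. By Proposition 6, every such $\mathbf c$ belongs to $\mathcal B$. So $\mathcal X_0$ is open in $\mathcal X$, and it is closed by compactness of $\mathcal B$.

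The set $\mathcal X_0$ contains the maximum of $f$, since both forces vanish there for $c_j=c_\star(x_j)$. As $\mathcal X$ is connected, $\mathcal X_0=\mathcal X$. This proves (3).

Finally, let $\tilde{\mathbf c}=(\mathbf k+C\mathbf e_j)/N$. Then $N(\tilde c_j-c_j)\ge C_\ast\ge N(\tilde c_l-c_l)$ for $l\ne j$. Lemma 4 gives the first inequality in (4), and the second follows in the same way. ∎

## 4. Cumulative distribution function of the shifted index number

From now on $r=1$, and we write $\hat c=\min(c,1-c)$. The following estimates concern only the fluid. They are proved in the Appendix.

**Lemma 7.** *Let $x\in K$, $0<c<1$ and $\alpha=\alpha(c,x)$.*

*(a) With $s=|x-x_\star(c)|$, we have $|\alpha|\lesssim s\,(s+\hat c^{2/3})$.*

*(b) If $\tilde c\in(0,1)$ and $\epsilon=|\alpha(\tilde c,x)-\alpha|$, then $|\tilde c-c|\lesssim\epsilon\,\hat c^{-1/3}\log(2+\hat c^{4/3}/\epsilon)$.*

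*(c) There is $\epsilon_0>0$ such that, if $x\in(a_-,a_+)$ and $|\alpha|\le\epsilon_0\rho_\star(x)^4$, then*

$$c_\star(x)-c=\frac\alpha{\pi^2\rho_\star(x)}\Big(\log\frac{\rho_\star(x)^4}{|\alpha|}+O(1)\Big).$$

*The right sides are read as zero when $\epsilon=0$ or $\alpha=0$.*

To prove Theorem 1, it suffices to find constants $h$ and $k_\ast$ such that

$$\Phi\big(\zeta(k-h,x)\big)\le{\rm Prob}[\lambda_k>x]\le\Phi\big(\zeta(k+h,x)\big)\tag{19}$$

for $x\in K$ and $\hat k:=\min(k,N-k)\ge k_\ast$. Indeed, take $C=h+2k_\ast+1$. For $N<2k_\ast$, (2) is then trivial. For labels within $k_\ast$ of an end, one inequality is trivial and the other follows by monotonicity from the label $k_\ast$ or $N-k_\ast$. The coupling is obtained by taking $\mathcal N_x$ to be its own quantile of level $\Phi(G)$.

We apply Theorem 2 and Lemma 7 on an interval that contains $K$ and $[a_-,a_+]$ in its interior.

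### 4.1. Rescaling

Let $\hat k$ be large, and define

$$\rho=\rho_\star(x_\star(k/N)),\qquad x=x_\star(k/N)+\frac t{N\rho},\qquad\sigma^2=\frac{\log\hat k}{\beta\pi^2}.$$

The square-root edges of $\rho_\star$ give $N\rho^3\asymp\hat k$. For $|t|\le\hat k^{1/2}$, they also give $\rho_\star(x)=\rho\,(1+O(|t|/\hat k))$ and $Nc_\star(x)=k+t+O(1)$.

For $|h|\le\sigma$, let $I_h(t)=\beta N^2\Psi((k+h)/N,x)$. This convex function vanishes at a point $t_h=h+O(1)$, and $I_h'=\beta N\alpha/\rho$. We claim that, with constants independent of $h$ and $h'$,

$$I_h'(t)=\frac{t-h+O(1)}{\sigma^2}\qquad(|t|\le4\sigma^2),\tag{20}$$

$$|I_h'(t)|\lesssim(1+|t|/\sigma^2)^3,\tag{21}$$

$$I_h'(t)-I_{h'}'(t)\gtrsim\frac{h'-h}{\sigma^2}\qquad(h+1\le h'\le\sigma).\tag{22}$$

Write $u=I_h'(t)$. For $|t|\le\hat k^{1/2}$, Lemma 7(a) gives $|u|\lesssim\hat k^{1/2}$. Lemma 7(c) then reads

$$t-h+O(1)=\frac u{\beta\pi^2}\Big(\log\frac{\hat k}{|u|}+O(1)\Big).$$

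The bracket is at least $\frac13\log\hat k$, so $|u|\lesssim1+|t|/\sigma^2$. When $|t|\le4\sigma^2$, both $u$ and $u\log|u|$ are therefore bounded, and (20) follows.

For $|t|\ge\hat k^{1/2}$, Lemma 7(a) gives $|u|\lesssim t^2\lesssim(|t|/\sigma^2)^3$. This completes (21).

Finally, $d=I_h'-I_{h+1}'$ is nonnegative by Lemma 4. Lemma 7(b) gives $1\lesssim d\log(2+\hat k/d)$, so $d\gtrsim\sigma^{-2}$. Summing over unit steps proves (22).

Put $z_h(t)=-\zeta(k+h,x)={\rm sgn}(t-t_h)\sqrt{2I_h(t)}$. Integrating (20) gives $2\sigma^2I_h=(t-t_h)^2+O(|t-t_h|)$, and hence

$$z_h(t)=\frac{t-h+O(1)}\sigma\qquad(|t|\le4\sigma^2).\tag{23}$$

So far $k$ need not be an integer.

Let $X=N\rho\,(\lambda_k-x_\star(k/N))$ have density $e^{-U}$. The function $U$ is convex. By Theorem 2 there is a constant $h_0$ with

$$I_{h_0}'\le U'\le I_{-h_0}'.\tag{24}$$

Our goal (19) becomes

$$\overline\Phi(z_{-h}(t))\le{\rm Prob}[X>t]\le\overline\Phi(z_h(t)).\tag{25}$$

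### 4.2. The range $|t|\le\sigma^2$

By (20) and (24), $|\sigma^2U'(t)-t|\le C_2$ on $[-4\sigma^2,4\sigma^2]$. On this interval $U(t)-U(0)=t^2/(2\sigma^2)+O(1)$. Convexity controls $U$ outside it, and we obtain

$$e^{-U(0)}\asymp\sigma^{-1},\qquad{\rm Prob}[|X|>4\sigma^2]\lesssim e^{-8\sigma^2}.\tag{26}$$

Compare $X$ with the Gaussian laws of variance $\sigma^2$ and means $\pm C_2$. The density ratios are monotone on $[-4\sigma^2,4\sigma^2]$. After conditioning all three laws on this interval, $X$ therefore lies stochastically between the two Gaussians.

Removing the conditioning changes probabilities by $O(e^{-8\sigma^2})$. For $|t|\le\sigma^2$, shifting $t$ by one changes the Gaussian probabilities by at least a constant times $\sigma^{-1}e^{-\sigma^2/2}$, which absorbs this error. Thus

$$\overline\Phi\Big(\frac{t+C_2+1}\sigma\Big)\le{\rm Prob}[X>t]\le\overline\Phi\Big(\frac{t-C_2-1}\sigma\Big)\qquad(|t|\le\sigma^2).\tag{27}$$

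By (23), this implies (25) in this range once $h$ exceeds a fixed constant.

### 4.3. The range $|t|\ge\sigma^2$

Let $t=\omega\sigma^2$ with $\omega\ge1$. Convexity gives $U'(t)\ge1/2$, so ${\rm Prob}[X>t]\le2e^{-U(t)}$. Integrating over $[t,t+\omega^{-3}]$ and using (21) and (24) gives ${\rm Prob}[X>t]\gtrsim\omega^{-3}e^{-U(t)}$.

By (21) and (23), $\sigma\lesssim z_{\pm h}(t)\lesssim\sigma\omega^2$. Recall that $\overline\Phi(z)\asymp z^{-1}e^{-z^2/2}$ for $z\ge1$. With (26), we find

$${\rm Prob}[X>t]=\sigma^{-1}e^{-(U(t)-U(0))+O(\omega)},\qquad\overline\Phi(z_{\pm h}(t))=\sigma^{-1}e^{-I_{\pm h}(t)+O(\omega)}.\tag{28}$$

The constants do not depend on $h\in[0,\sigma]$.

Let $h_0+1\le h\le\sigma$. We have $U(t_{\pm h})=U(0)+O(1)$ and $t-t_{\pm h}\ge t/2$. Integrating (22) and (24) from $t_{\pm h}$ to $t$ gives, for some constant $b>0$,

$$I_h(t)+b(h-h_0)\omega-O(1)\le U(t)-U(0)\le I_{-h}(t)-b(h-h_0)\omega+O(1).$$

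For a sufficiently large constant $h$, the terms $b(h-h_0)\omega$ absorb all the errors in (28). This gives (25). For $t\le-\sigma^2$ the same argument applies to ${\rm Prob}[X\le t]$.

Having fixed $h$, we choose $k_\ast$ large enough for the estimates above and for $\sigma\ge h$. This proves Theorem 1. ∎

## 5. Large deviation functions at the edge

The constant in Theorem 1 does not depend on $N$, so the inequality survives scaling limits. Take $V=t^2/2$. Ramírez, Rider and Virág [27] proved that, for each fixed $k$, the variable $\sqrt2N^{2/3}(\lambda_k+\sqrt2)$ converges in law to the $k$-th lowest eigenvalue $\Lambda_k$ of the stochastic Airy operator. Up to a sign, these eigenvalues form the Airy$_\beta$ process.

For $n>0$ and $s\in\mathbb R$, define $a=a(n,s)$ by

$$n=\frac1\pi\int_{-\infty}^s\Big(w-\frac a{s-w}\Big)_+^{1/2}dw.\tag{29}$$

The integral decreases continuously from $\infty$ to $0$ as $a$ increases, and strictly so where it is positive. The solution is therefore unique. Put

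$$s_n=\Big(\frac{3\pi n}2\Big)^{2/3},\qquad\psi(n,s)=\frac12\int_{s_n}^sa(n,s')\,ds',\qquad\xi(n,s)={\rm sgn}(s_n-s)\sqrt{2\beta\psi(n,s)},$$

and set $\xi=-\infty$ for $n\le0$.

**Corollary 8.** *There is $C=C(\beta)$ such that, for all $k\ge1$ and $s\in\mathbb R$,*

$$\Phi\big(\xi(k-C,s)\big)\le{\rm Prob}[\Lambda_k>s]\le\Phi\big(\xi(k+C,s)\big).$$

*Proof.* Here (9) reads $y^2=z^2-2-2\alpha/(z-x)$. Set $x=-\sqrt2+s/(\sqrt2N^{2/3})$ and $a_N=\sqrt2N^{4/3}\alpha(n/N,x)$. The condition that the fluid has mass $n/N$ to the left of $x$ becomes

$$n=\frac1\pi\int_{-\infty}^s\Big(w-\frac{w^2}{4N^{2/3}}-\frac{a_N}{s-w}\Big)_+^{1/2}dw.$$

The integral is monotone in $a_N$ and converges locally uniformly to that in (29). Hence $a_N\to a(n,s)$, locally uniformly in $s$.

We have $\partial_s(N^2\Psi)=a_N/2$, and the zero of $\Psi$ converges to $s_n$. So $N^2\Psi(n/N,x)\to\psi(n,s)$. We pass to the limit in (2) at continuity points of the law of $\Lambda_k$. The remaining points follow by right-continuity, since the bounds are continuous in $s$. ∎

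The function $\psi$ scales as $\psi(n,s)=n^2\psi(1,sn^{-2/3})$. For fixed $u\ne s_1$, the tail of $\Lambda_k/k^{2/3}$ beyond $u$ therefore has probability

$$\exp\big(-\beta k^2\psi(1,u)+O_u(k)\big)\qquad(k\to\infty).$$

From (29) one also finds $a(0^+,s)=s^2/4$ for $s>0$, and $a(n,s)\sim-2n|s|^{1/2}$ as $s\to-\infty$. Thus $\psi$ joins the two familiar edge exponents $s^3/24$ and $\frac23n|s|^{3/2}$.

## 6. Typical and moderate fluctuations around $(x,c_\star(x))$

We return to a general potential satisfying (H). For $x\in(a_-,a_+)$, put

$$\hat n=N\min\big(c_\star(x),1-c_\star(x)\big),\qquad\sigma_x^2=\frac{\log\hat n}{\beta\pi^2}.$$

The point $x$ may depend on $N$ and may approach an edge.

**Corollary 9.** *(a) There is $C=C(\beta,V)$ such that, for $\hat n\ge C$ and $|t|\le\sigma_x^2$,*

$$\Phi\Big(\frac{t-C}{\sigma_x}\Big)\le{\rm Prob}[\mathcal N_x-Nc_\star(x)\le t]\le\Phi\Big(\frac{t+C}{\sigma_x}\Big).$$

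*(b) If $\hat n\to\infty$ and $\sqrt{\log\hat n}\ll t\ll\hat n$, then*

$$\log{\rm Prob}\big[\pm(\mathcal N_x-Nc_\star(x))\ge t\big]=-(1+o(1))\,\frac{\beta\pi^2t^2}{2\log(\hat n/t)}.$$

*Proof.* For (a), let $|t|\le2\sigma_x^2$, and apply (23) with $h=0$ and the real label $k=Nc_\star(x)+t$. The rescaled coordinate of $x$ is $-t+O(1)$, and $\sigma=\sigma_x(1+O(1/\hat n))$. Hence $\zeta(Nc_\star(x)+t,x)=(t+O(1))/\sigma_x$, which we insert in (2).

For (b), let $c-c_\star(x)=o(\hat c)$. For $x'$ between $x_\star(c)$ and $x$, put $\Delta=c_\star(x')-c$. Parts (a) and (c) of Lemma 7 give, uniformly in $x'$,

$$\alpha(c,x')=(1+o(1))\,\frac{\pi^2\rho_\star(x')\,\Delta}{\log(\hat c/|\Delta|)}.$$

Integrating, with $d\Delta=\rho_\star(x')\,dx'$, yields

$$\Psi(c,x)=(1+o(1))\,\frac{\pi^2(c-c_\star(x))^2}{2\log\big(\hat c/|c-c_\star(x)|\big)}.$$

Now use (2) and $\log\overline\Phi(z)\sim-z^2/2$. The shift $C$ is negligible because $t\to\infty$. ∎

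Part (a) bounds the Kolmogorov distance between $(\mathcal N_x-Nc_\star(x))/\sigma_x$ and a standard Gaussian by $O((\log\hat n)^{-1/2})$. This order is optimal for an integer-valued variable. It also shows that the ratio of the tail to the Gaussian tail tends to one for $t=o(\log\hat n)$. The corresponding statement for the $k$-th eigenvalue is (27).

In the bulk of the Gaussian ensemble, these results give the two variances obtained formally in [1]. Part (b) shows that the logarithmic singularity of $\Psi$ found there is visible on every intermediate scale: for a deviation of size $t$, the factor $\log\hat n$ is replaced by $\log(\hat n/t)$.

## 7. Summary and future work

For convex analytic potentials and barriers in a compact interval, the Coulomb fluid gives the law of the shifted index number up to a bounded number of eigenvalues. The reason is that the force on a barrier in the gas is exactly the force in a fluid whose index has been shifted by a bounded amount. This holds uniformly as the gap of the fluid closes, as a band shrinks, or as several barriers merge, provided that the labels stay a fixed distance from each other and from $0$ and $N$.

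We have not optimised the constant, and the results do not resolve distances between labels smaller than it. In particular, they give only one-sided bounds for the smallest and largest eigenvalues, for which see [16, 17]. Theorem 2 does not cover consecutive eigenvalues. It would be interesting to find the best shift for the Gaussian ensemble.

Hard edges and non-convex potentials are not treated. The latter include the Cauchy ensemble and would need a substitute for the inequality in (12). It would also be interesting to deduce from Theorem 2 an inequality like (2) for the number of eigenvalues between two barriers.

## Appendix. Proof of Lemma 7

### A.1. Upper bound on the force

The residue in (9) shows that $\alpha$ is bounded. We may therefore assume that $s=|x-x_\star|$ is small, where $x_\star=x_\star(c)$. By convexity, $s|\alpha|\le\Psi(c,x_\star\pm2s)$, with the sign of $x-x_\star$.

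Let $w=4s+\hat c^{2/3}$ and $v(t)=(1-|t-x_\star|/w)_+$. Transport $\mu_\star$ by ${\rm id}\pm2sv$, noting that $|2sv'|\le1/2$. The first variation of the energy vanishes at $\mu_\star$, so

$$\Psi(c,x_\star\pm2s)\lesssim s^2\Big(\int v^2\,d\mu_\star+\iint v[t,t']^2\,d\mu_\star(t)\,d\mu_\star(t')\Big).$$

The point $x_\star$ is within $O(w)$ of an edge. Hence $\mu_\star([x_\star-L,x_\star+L])\lesssim L^{3/2}$ for $L\ge w$. The bracket is then at most a constant times

$$w^{3/2}+w^{3/2}\int\frac{d\mu_\star(t)}{(w+|t-x_\star|)^2}\lesssim w.$$

This proves (a).

### A.2. Comparing two fluids

Let $d_1\le d_2\le d_3$ be the distances from $x$ to the three roots in (9). The support of $\mu$ lies in the convex hull of these roots and $x$. Integrating the density gives $1\lesssim d_3^2$.

On the side of $x$ opposite to a farthest root, the support lies within $d_2$ of $x$, and the density is $O(d_2|t-x|^{-1/2})$. Hence $\hat c\lesssim d_2^{3/2}$. Put $w=\hat c^{2/3}$. At $z=x+i\eta$ with $0<\eta\le\tau$, we obtain

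$$\eta|y|^2\asymp\prod_{i=1}^3(\eta+d_i),\qquad|y|^2\gtrsim\eta+w.\tag{30}$$

Let $\tilde y$ and $\tilde\alpha$ correspond to $\tilde c$. We may assume that $\epsilon=|\tilde\alpha-\alpha|$ is small, since otherwise (b) is trivial. By (9) and Lemma 1,

$$\tilde y^2-y^2=\frac{2i(\tilde\alpha-\alpha)}\eta+O(\epsilon),\tag{31}$$

and the two resolvents differ by $O(\epsilon/\eta^2)$ for $\eta\ge\tau$. In particular $|\tilde y^2-y^2|\le C_3\epsilon/\eta$ for $\eta\le\tau$. We claim that

$$|\tilde y-y|\lesssim\min\Big(\frac\epsilon{\eta|y|},\sqrt{\frac\epsilon\eta}\Big).\tag{32}$$

Let $\eta_1$ be the largest $\eta\le\tau$ with $\eta|y|^2\le2C_3\epsilon$, or zero if there is none. Above $\eta_1$, the number $(\tilde y/y)^2$ is within $1/2$ of one. By continuity from $\eta=\tau$, the ratio $\tilde y/y$ is its principal square root, and (32) follows. Below $\eta_1$, the first relation in (30) gives $\eta|y|^2\lesssim\epsilon$. Both $y$ and $\tilde y$ are then $O(\sqrt{\epsilon/\eta})$, and (32) follows again.

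By (7),

$$c-\tilde c=\frac1\pi\int_0^\tau{\rm Re}(\tilde y-y)\,d\eta+O(\epsilon).\tag{33}$$

Use the second bound in (32) for $\eta\le\epsilon/w$. For larger $\eta$, use the first bound together with (30). This gives $|c-\tilde c|\lesssim\epsilon w^{-1/2}\log(2+w^2/\epsilon)$, which is (b).

### A.3. Expansion around the typical line

Apply (31)–(33) with $y=Y_{\mu_\star}$, which is the fluid with fraction $c_\star(x)$ and zero force. Let $\tilde y$ be the fluid with fraction $c$ and force $\alpha$. Write $\rho=\rho_\star(x)$, so that now $w\asymp\rho^2$.

Fix a large constant $L$, and let $\epsilon_0=L^{-2}$. By (30) and (32), the ranges $\eta\le L|\alpha|/\rho^2$ and $\eta\ge\rho^2/L$ contribute $O(|\alpha|/\rho)$ to (33).

Between them, the square-root form of $y$ gives $y=i\pi\rho\,(1+O(\eta/\rho^2))$. Dividing (31) by $\tilde y+y$ and using (32),

$$\tilde y-y=\frac\alpha{\pi\rho\eta}\Big(1+O\Big(\frac\eta{\rho^2}+\frac{|\alpha|}{\eta\rho^2}\Big)\Big).$$

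Integrating in (33) gives

$$c_\star(x)-c=\frac\alpha{\pi^2\rho}\Big(\log\frac{\rho^4}{|\alpha|}+O(1)\Big),$$

which is (c). ∎
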